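# The Dimension of Shifted Operators in Undercomplete Systems: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent approach to safe reinforcement learning advances the normalized predictive state by a linear *shifted operator* and reads risks off as inner products. Its sample bounds are polynomial in the feature dimension. We study how this dimension must grow with the number $S$ of latent states when the action and observation spaces are unrestricted. Every undercomplete system has shifted operators of dimension $\exp(\tilde O(\sqrt S))$ that are accurate in expectation under every policy and at every time. The exponent $1/2$ cannot be lowered, even for one risk function and with features chosen from the true model. In infinite dimension the same lower bound applies to Hilbert–Schmidt norms. We also settle the two neighbouring problems: the exponent is $1/4$ if the operator is applied only once, and $1$ for tabular representations.

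## 1 Introduction

Safe reinforcement learning (RL) asks an agent to collect reward while keeping its expected risk below a threshold. When the state is hidden, that risk depends on the whole history, so the agent needs a summary that it can update online. The Bayes filter is such a summary, but every update divides by a likelihood.

Cheng, Chen, Varga and Hu [1] avoid the division. They embed a predictive state representation (PSR) in a tensor reproducing kernel Hilbert space (RKHS) and postulate linear shifted operators with
$$\Sigma_{\mathcal O\mid\mathcal A,h_{t+1}}=\mathcal P_{o,a}\,\Sigma_{\mathcal O\mid\mathcal A,h_t}.\tag{1}$$
Values and risks become inner products with link functions. For undercomplete systems with infinite action and observation spaces, they state a sample bound of order $(n_1n_2)^2n_3$, where $n_1,n_2,n_3$ are the dimensions of the observation, action and history features. They present this as an alternative to discretization, but do not bound the dimensions. This leaves a question:

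> *How large must the feature space be for linear shifted operators to track an undercomplete system with $S$ latent states?*
>
> *About $\exp(\sqrt S)$: this always suffices, and the exponent $1/2$ is optimal.*

**Related work.** Classical PSRs [2] normalize after each linear update, and kernel PSRs [3] do so through the kernel Bayes rule. With a division allowed, dimension $S$ is enough. Without it, the general constructions we know are tabular. A grid on the belief simplex has size $\exp(\tilde O(S))$. Belief contraction [4, 5] gives a table of recent observations and actions of size $(|\mathcal O||\mathcal A|)^{O(\gamma^{-4}\log(S/\epsilon))}$, where $\gamma$ is the observability constant and $\epsilon$ the error. This is vacuous for infinite spaces. More recently, Siems et al. [6] identify decay of the state norm as an obstacle to linear belief tracking, and Zhao et al. [7] design linear recursions for surrogate logits. We know of no earlier bound of the form $\exp(o(S))$ for unrestricted spaces, and no lower bound on the dimension that is superpolynomial in $S$.

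Our tools come largely from complexity theory. The upper bound uses the tree of partial solutions of Sinclair and Jerrum [8] (compare quantum backtracking [9]), a Feynman–Kitaev clock [10], Chebyshev projectors as in [11], and the fixed-share update [12]. The lower bound uses spectral lifting in the style of Razborov [13] and Sherstov [14], and symmetrization [15]. Its core is related to the image-size bound of [16], and the size-biasing step follows Wu and Yang [17]. The exponent $1/4$ was suggested by the distributional quantum complexity of set disjointness [18].

Our contributions are:

- shifted operators of dimension $\exp(\tilde O(\sqrt S))$ for every undercomplete system, built from a polynomial kernel on short windows;
- a lower bound with the same exponent, covering both dimension and Hilbert–Schmidt norm;
- the sharp exponents $1/4$ for a single shift and $1$ for tabular representations.

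## 2 Preliminaries

This section fixes the model and the three kinds of representation that we compare.

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. For a nonnegative matrix, $\|M\|_{1\to1}$ is its largest column sum. Unmarked norms are Hilbert norms or the associated operator norms. The symbols $C,c_0,S_0$ denote positive absolute constants, and tildes hide powers of
$$\Lambda=\frac{\log(2S)}{\gamma\epsilon},\qquad S\ge2,\quad \gamma,\epsilon\in(0,1).$$

### 2.2 Undercomplete systems

A system has latent states $[S]$, an initial law $b_0$, and measurable action and observation spaces $\mathcal A,\mathcal O$. It has column-stochastic transition matrices $\mathbb T_a$ and emission densities $\mathbb O(o\mid s)$. At step $t\ge1$ the agent plays $a_{t-1}$, the state moves to $s_t$, and $o_t$ is emitted. We call $x_t=(a_{t-1},o_t)$ a *letter*. Policies may depend on the whole history. The belief $b_t$ is the law of $s_t$ given $x_{1:t}$, so
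$$b_t=\frac{D_{x_t}b_{t-1}}{\|D_{x_t}b_{t-1}\|_1},\qquad D_{(a,o)}=\operatorname{diag}(\mathbb O(o\mid\cdot))\,\mathbb T_a .$$

The system is **$\gamma$-undercomplete** if $\mathbb O:\ell^1([S])\to L^1(\mathcal O)$ has a linear left inverse $\mathbb O^\dagger$ of norm at most $1/\gamma$. Our upper bounds need at most the consequence $\|\mathbb Ov\|_1\ge\gamma\|v\|_1$.

### 2.3 Risk evaluation with shifted operators

**Definition. (Shift representation)** A shift representation of dimension $n$ consists of $z_0\in\mathbb R^n$ and a matrix $\mathcal P_x$ for each letter, with $z_t=\mathcal P_{x_t}z_{t-1}$. It is *$\epsilon$-accurate* if every risk $c:[S]\to[-1,1]$ has a link vector $m_c$ such that
$$\mathbb E^\pi\big|\langle m_c,z_t\rangle-\langle c,b_t\rangle\big|\le\epsilon\qquad\text{for all policies }\pi\text{ and all }t\ge1.\tag{2}$$

We also consider one weaker and one stronger notion.

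- **Single shift.** The features $z(x_{1:t-1})\in\mathbb R^n$ are arbitrary, and the estimate in (2) is $\langle m_{c,x_t},z(x_{1:t-1})\rangle$. One application of the operator must be accurate, but it need not be iterated.
- **Tabular.** The vector $z_0$ and all columns of all $\mathcal P_x$ are coordinate vectors. This is a finite-state memory.

Let $n_{\rm one}\le n_{\rm shift}\le n_{\rm tab}$ be the least dimensions that give accuracy $\epsilon$ for every $\gamma$-undercomplete system with at most $S$ states.

**Remark.**

- In (1), the state $z_t$ is an $n_1\times n_2$ matrix. Our sensor does not depend on the history, so neither does the link function $c\circ\mathbb O^\dagger$. When the features represent it, the predicted risk is a fixed linear functional of $z_t$.
- The guarantee sought in [1] is at every history. A lower bound for the weaker requirement (2) applies to it as well.

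## 3 Hilbert Space Embedding of the Filter

We first replace the belief by a filter with short memory and no small coordinates. We then encode that filter as the kernel of a well-conditioned operator.

### 3.1 A window filter with a floor

Set
$$L=\left\lceil\frac{128\log(2S)}{\gamma^2\epsilon^2}\right\rceil,\qquad \kappa=\frac{\epsilon}{16L},\qquad K=\frac S\kappa,\qquad J=(1-\kappa)I+\frac\kappa S\mathbf 1\mathbf 1^\top .$$
Pad histories on the left with a letter $\sharp$, where $D_\sharp=b_0\mathbf 1^\top$. Letters with $D_x=0$ almost surely never occur, and for them we redefine $D_x=I$. Put $M_x=JD_x/\|D_x\|_{1\to1}$.

For a word $x_{1:L}$, write $M_j=M_{x_j}$, let $\beta_0$ be uniform, and define
$$Z_j=\|M_j\cdots M_1\beta_0\|_1,\qquad \beta_j=M_j\cdots M_1\beta_0/Z_j .$$

**Lemma 1. (The window filter tracks the belief)** For every policy and every $t$,
$$\mathbb E^\pi\|b_t-\beta_L(x_{t-L+1:t})\|_1\le\epsilon/2 .$$

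The proof is in Appendix A.2. Every coordinate of every $\beta_i$ is at least $1/K$. Hence, for all words and all $i<j$,
$$\|M_j\cdots M_{i+1}\|_{1\to1}\le K\,\frac{Z_j}{Z_i},\qquad \frac1K\le\frac{Z_j}{Z_{j-1}}\le1.\tag{3}$$

The likelihood $Z_L$ is only known to lie in $[K^{-L},1]$, and approximating its reciprocal on that interval needs degree about $K^{L/2}$. We will use (3) to pay $\sqrt K$ only once.

### 3.2 The filter in tensor space

Let $\mathcal H_j=(\mathbb R^S)^{\otimes(j+1)}$, with orthonormal basis indexed by paths $s_{0:j}$. Fix $1\le t\le L$ and *gains* $g_1,\dots,g_t$ in $\mathcal G=\{1,2,4,\dots,2^{\lceil\log_2K\rceil+2}\}$. Define $V_j:\mathcal H_{j-1}\to\mathcal H_j$ by
$$V_je_{s_{0:j-1}}=\sum_{s}\sqrt{g_jM_j(s,s_{j-1})}\;e_{s_{0:j-1},s}.$$
Let $\psi_0=S^{-1/2}\mathbf 1$, $\psi_j=V_j\psi_{j-1}$, and
$$\nu_j=\|\psi_j\|^2=g_1\cdots g_jZ_j .$$
The part of $\psi_j$ on paths ending in $s$ has squared norm $\nu_j\beta_j(s)$. Call the gains *admissible* if $1\le\nu_j\le4$ for $j<t$ and $\nu_t\le4$.

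Let $\Pi_0$ be the orthogonal projection onto $\psi_0^\perp\subset\mathcal H_0$. For $j\ge1$, let $\Pi_j$ project onto the orthogonal complement of the graph of $V_j$ in $\mathcal H_{j-1}\oplus\mathcal H_j$. Extend these by zero to $\mathcal H_0\oplus\dots\oplus\mathcal H_t$, and put $H=\sum_{j=0}^t\Pi_j$.

**Lemma 2. (Spectral gap)** For all gains, $0\preceq H\preceq2I$, and $\ker H$ is spanned by $\Psi=(\psi_0,\dots,\psi_t)$. For admissible gains, every nonzero eigenvalue of $H$ is at least $\Delta=1/(24KL^2)$.

The proof is in Appendix A.2.

## 4 Shifted Operators and Function Approximation

Two questions remain for the construction.

**(a)** Can $\beta_L$ be approximated by a low-degree polynomial in features of the individual letters?

**(b)** Can such a polynomial be updated linearly?

### 4.1 Polynomial approximation

For each $g\in\mathcal G$ and $s\in[S]$, normalize the vector
$$\big(1,\sqrt{gM_x(1,s)},\dots,\sqrt{gM_x(S,s)}\big)$$
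to unit length. Let $\phi(x)\in\mathbb R^F$ list the coordinates of all these vectors, where $F=|\mathcal G|S(S+1)$.

As $e$ ranges over basis paths, the vectors $(e,V_je)$ have disjoint supports. After normalization they form an orthonormal basis of the graph of $V_j$, and their nonzero coordinates are entries of $\phi(x_j)$. For fixed gains, the entries of $H$ are therefore polynomials of degree at most two in the features.

**Proposition 1. (Normalization by a polynomial)** There is a polynomial map $\hat\beta$ in $\phi(x_1),\dots,\phi(x_L)$ of degree
$$d\le C\sqrt K\,L^6\log^3K$$
such that, for every word, $\hat\beta$ is a probability vector and $\|\hat\beta-\beta_L\|_1\le\epsilon/2$.

Given admissible gains, a Chebyshev polynomial of $H$ recovers $\Psi$. The gains themselves depend on the word. In Appendix A.1 we find them by a randomized procedure whose branching probabilities are polynomials, and take $\hat\beta$ to be its output law.

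### 4.2 Operators

Let $z_t$ list all monomials of degree at most $d$ in the features of the last $L$ letters. Up to rescaling coordinates, this is the feature map of a polynomial kernel. Each monomial for the new window is a monomial in $\phi(x_t)$ times a monomial for the old window. Thus
$$z_t=\mathcal P_{x_t}z_{t-1}\ \text{ exactly},\qquad \dim z_t\le(LF+1)^d,\tag{4}$$
and $\hat\beta=Rz_t$ for a fixed matrix $R$.

## 5 Main Theorems

We state the bounds and then describe the hard system. Proofs are in Appendix A.

### 5.1 Dimension bounds

**Theorem 1. (Upper bound)** Every $\gamma$-undercomplete system has a shift representation with
$$\log n\le C\sqrt S\,\Lambda^{18}$$
and a matrix $R$ such that $Rz_t$ is a probability vector at every history, and $\mathbb E^\pi\|Rz_t-b_t\|_1\le\epsilon$ for all $\pi$ and $t$.

**Theorem 2. (Lower bound)** Let $S\ge S_0$, and let $k\ge1$ be an integer with $\epsilon\le(1-\gamma)^{2k}/100$. There are a $\gamma$-undercomplete system with at most $S$ states and one risk $c$ with the following property. Every shift representation satisfying (2) for this risk, at time $2k$ and for open-loop policies, has
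$$\log n\ge\frac{c_0}{k}\,S^{\frac12-\frac1{2k+2}}.$$
For a representation in any Hilbert space, the same bound holds for $\log B$, where
$$B=\max\Big\{\|z_0\|,\ \|m_c\|,\ \sup_x\|\mathcal P_x\|_{\rm HS}\Big\}.$$

**Theorem 3. (Single shift and tabular representations)** For $S\ge S_0$, $\gamma\le1/2$ and $\epsilon\le1/400$,
$$c_0S^{1/4}\le\log n_{\rm one}\le C(S/\epsilon)^{1/4}\log^2(S/\epsilon),\qquad c_0S\le\log n_{\rm tab}\le CS\Lambda^3 .$$

Take $\epsilon=10^{-3}$, $\gamma=1/\log S$ and $k=\lfloor\log S\rfloor$. All three pairs of bounds then match up to powers of $\log S$:

| Representation | Logarithm of the least dimension |
|---|---|
| Single shift | $\tilde\Theta(S^{1/4})$ |
| Iterated shifts | $\tilde\Theta(S^{1/2})$ |
| Tabular | $\tilde\Theta(S)$ |

Likewise, for $\gamma=1/2$ and $\epsilon=1/\log S$, we can let $k\to\infty$ and obtain $\log n_{\rm shift}=S^{1/2+o(1)}$.

**Remark.**

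- For any action sequence, a $(W+1)$-step value or risk has the form $\langle u,b_t\rangle$ with $\|u\|_\infty\le W+1$. Theorem 1 approximates all of them simultaneously, with expected maximal error at most $(W+1)\epsilon$.
- In the hard system the risk of the latent state is constant in time, so predicted and current risk coincide. Features that satisfy (1) and represent its link function must therefore have $n_1n_2$ at least as large as in Theorem 2. No sample bound that grows as a power of $n_1n_2$ can be polynomial in $S$.
- The single-shift upper bound holds even when the last letter is replaced by a continuation of any length. So the usual rank argument, which separates past from future, cannot prove Theorem 2. We separate odd times from even times.

### 5.2 Details of the hard system

Let $N$ be the largest multiple of $4$ not exceeding $(S/10)^{k/(k+1)}$, and let $q=\lceil N^{1/k}\rceil$.

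- **States.** A state is $(i,u)$, where $i\in[N]$ and $u$ is either a *pointer* in $[4q]$ or a *symbol* in a disjoint copy of $[q]$. There are $5qN\le S$ states. Initially $i$ is uniform and $u$ is fixed. The index $i$ never changes.
- **Risk.** The risk is $c_i=1$ for half of the indices and $c_i=-1$ for the others.
- **Write actions.** An action $\xi\in[4q]^N$ sends $(i,u)$ to the pointer state $(i,\xi_i)$.
- **Read actions.** An action $\eta$ is a list of $N$ four-to-one maps $\eta_i:[4q]\to[q]$. It sends a pointer state $(i,u)$ to the symbol state $(i,\eta_i(u))$, and fixes symbol states.
- **Observations.** With probability $\gamma$ the whole state is shown. Otherwise a pointer state shows $*$ and a symbol state shows its symbol.

Restricting to the observations that show the whole state, and dividing by $\gamma$, gives a left inverse of norm $1/\gamma$.

## 6 Conclusion

Shifted operators do improve on discretization, by a square root in the logarithm of the dimension, and no better power holds in general. Requiring that they can be iterated raises the exponent from $1/4$ to $1/2$. These results concern linear updates with linear readouts. They do not bound the sample complexity of algorithms that normalize.

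The polynomial factor in Theorem 1 is large, and we have not optimized it. For fixed constants $\gamma$ and $\epsilon$, our bounds leave the exponent between $\frac12-\frac1{2k+2}$ and $\frac12$, with $k$ as in Theorem 2. The hard system has exponentially many actions. Some large alphabet is necessary, because otherwise the window bound of [5] is quasipolynomial.

## A Main Proofs

### A.1 Proofs of the main results

#### Proof of Proposition 1

*A polynomial experiment.* Let $0<\tau<1/2$, to be chosen below. With $T_r$ the Chebyshev polynomial, put
$$p(\lambda)=T_r\!\left(\frac{2+\Delta-2\lambda}{2-\Delta}\right)\Big/\,T_r\!\left(\frac{2+\Delta}{2-\Delta}\right).$$
Then $p(0)=1$, $|p|\le1$ on $[0,2]$, and $|p|\le2e^{-r\sqrt\Delta}$ on $[\Delta,2]$. Choose $r=O(L\sqrt K\log(1/\tau))$ so that the last bound is at most $\tau$.

For given gains $g_{1:t}$, let $f=p(H)(\psi_0,0,\dots,0)$. Always $\|f\|\le1$. The *experiment* returns $(j,s)$ with probability equal to the squared norm of the part of $f_j$ on paths ending in $s$. With the remaining probability it returns a blank. All its outcome probabilities are polynomials of degree at most $4r$ in the features.

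Put $\sigma=\|\Psi\|^2$. The projection of $(\psi_0,0,\dots,0)$ onto $\ker H$ is $\Psi/\sigma$. The *ideal experiment* uses this vector in place of $f$, so it returns $(j,s)$ with probability $\nu_j\beta_j(s)/\sigma^2$.

For admissible gains, $\sigma\le5L$, and Lemma 2 gives $\|f-\Psi/\sigma\|\le\tau$. By Cauchy–Schwarz, the two experiments are then within $2\tau$ in total variation.

*The procedure.* A batch consists of $Q$ independent experiments.

1. For $t=1,\dots,L$, keep the earlier gains and start with $g_t=1$. Run a batch. Accept $g_t$ if outcomes with $j=t$ are at least $3/2$ times as numerous as outcomes with $j=0$. Otherwise double $g_t$ and repeat.
2. Run one more batch with the accepted gains $g_{1:L}$. Output $s$ from the first outcome of the form $(L,s)$.

If the gains run out, or the last batch has no such outcome, output state $1$. There are at most $T=L|\mathcal G|+1$ batches.

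Let $\hat\beta$ be the output law. The decisions depend on the word only through the outcomes. Hence each transcript has probability equal to a product of at most $TQ$ outcome probabilities. So $\hat\beta$ is a probability vector and a polynomial of degree at most $4rTQ$.

*Correctness.* Call a test wrong if it accepts when $\nu_t<1$ or rejects when $\nu_t>2$. Until a test is wrong, the gains are admissible. Indeed, by (3), stage $t$ starts with $1/K\le\nu_t\le4$. A rejection implies $\nu_t\le2$, so doubling preserves the bound $4$. An acceptance implies $\nu_t\ge1$. The gains cannot run out, because $g_t\ge4K$ forces $\nu_t>2$.

In an ideal experiment, $\mathbf 1[j=t]-\frac32\mathbf 1[j=0]$ has mean $(\nu_t-\frac32)/\sigma^2$. When $\nu_t\notin[1,2]$, this has the correct sign and magnitude at least $1/(50L^2)$. In the last batch, each outcome has $j=L$ with probability at least $1/(25L^2)$.

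By Hoeffding's inequality, $Q=\lceil CL^4\log(T/\epsilon)\rceil$ makes each ideal batch fail with probability at most $\epsilon/(8T)$. Conditional on no failure, the ideal output has law exactly $\beta_L$.

Take $\tau=\epsilon/(16TQ)$ and couple the real and ideal runs until the first failure. They disagree before then with probability at most $2\tau TQ=\epsilon/8$. Thus $\hat\beta$ is within $\epsilon/4$ of $\beta_L$ in total variation.

Finally, $K=16SL/\epsilon$, so every logarithm above is $O(\log K)$. This gives $4rTQ=O(\sqrt KL^6\log^3K)$. ∎

#### Proof of Theorem 1

Lemma 1 and Proposition 1 give the error bound for the representation (4). Its dimension satisfies $\log n=O(\sqrt KL^6\log^4K)$. Substitute $K=16SL/\epsilon$, $L=O(\Lambda^2)$, $1/\epsilon\le\Lambda$ and $\log K=O(\Lambda)$. The link vectors are $m_c=R^\top c$. ∎

#### Proof of Theorem 2

Use the system of Section 5.2. Taking $S_0$ large makes $N$ exceed any given absolute constant, uniformly in $k$.

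Play the open-loop sequence $\xi_1,\eta_1,\dots,\xi_k,\eta_k$ of alternating write and read actions. It assigns to index $i$ the code
$$\zeta_i=\big(\eta_{r,i}(\xi_{r,i})\big)_{r\in[k]}\in[q]^k .$$
With probability $(1-\gamma)^{2k}$, independently of $i$, the whole state is never shown. The observations then disclose exactly $\omega=\zeta_i$. The posterior risk is $\bar c_\omega(\zeta)$, the mean of $c_{i'}$ over the indices with $\zeta_{i'}=\omega$.

Let $A_\omega(\xi,\eta)$ be the estimate $\langle m_c,z_{2k}\rangle$ on this history. By (2), for all $\xi,\eta$,
$$\frac1N\sum_i\big|A_{\zeta_i}(\xi,\eta)-\bar c_{\zeta_i}(\zeta)\big|\le\frac1{100}.\tag{5}$$

*Step 1: separating odd and even times.* Fix $i$ and the entries $(\xi_{r,i},\eta_{r,i})_{r\in[k]}$. These determine $\omega=\zeta_i$. View $A_\omega$ as a matrix in the remaining entries of $\xi$ and $\eta$. By (5), all its entries have magnitude at most $1+N/100\le N$.

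Write $P_1,\dots,P_{2k}$ for the operators along the history. In an orthonormal basis,
$$A_\omega=\sum_{\alpha_1,\dots,\alpha_{2k-1}}(P_1z_0)_{\alpha_1}(P_2)_{\alpha_2\alpha_1}\cdots(P_{2k-1})_{\alpha_{2k-1}\alpha_{2k-2}}(P_{2k}^*m_c)_{\alpha_{2k-1}} .$$
The odd factors depend only on $\xi$, and the even factors only on $\eta$. So the matrix has rank at most $n^{2k-1}$.

Let $\|\cdot\|_{\rm tr}$ be the trace norm of the integral operator with respect to the uniform probability measures. It is at most the square root of the rank times the largest entry magnitude. Hence $\|A_\omega\|_{\rm tr}\le\Gamma$, where $\Gamma=Nn^k$.

In the Hilbert–Schmidt case, the odd factors and the even factors each form a tensor of norm at most $B^{k+1}$, and $A_\omega$ is their inner product. We may then take $\Gamma=B^{2k+2}$.

*Step 2: passing to low degree.* Say that a function of the codes has degree at most $d$ if it is a sum of functions each depending on at most $d$ code symbols. Put
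$$d=\lfloor\sqrt N/21\rfloor,\qquad \delta=2^{-d-1}\Gamma .$$
Apply Lemma 3 below to each matrix of Step 1, and average over the fixed entries consistent with $\omega$. For uniform $(\xi,\eta)$, this gives functions $f_{i,\omega}(\zeta_{-i})$ of degree at most $d$ within $\delta$ of $\mathbb E[A_\omega\mid\zeta_i=\omega,\zeta_{-i}]$.

By (5) and Jensen's inequality, for every $\zeta$,
$$\frac1N\sum_i\big|f_{i,\zeta_i}(\zeta_{-i})-\bar c_{\zeta_i}(\zeta)\big|\le\frac1{100}+\delta.\tag{6}$$

*Step 3: symmetrization.* Now draw the codes independently from a law $\mu$ on $[q]^k$. Then
$$F_\omega(\mu)=\frac1N\sum_ic_i\,\mathbb Ef_{i,\omega}(\zeta_{-i})$$
is a polynomial of degree at most $d$ in $\mu$.

Given $\zeta_i=\omega$, the number $Y$ of indices with code $\omega$ is $1+\operatorname{Bin}(N-1,\mu_\omega)$. Therefore
$$\mathbb E[1/Y]=\varphi(N\mu_\omega),\qquad \varphi(x)=\frac{1-(1-x/N)^N}{x}.$$
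The mean of $c_ic_{i'}$ over $i'\ne i$ is $-1/(N-1)$. So $\mathbb E[c_i\bar c_\omega\mid\zeta_i=\omega]$ is within $1/(N-1)$ of $\mathbb E[1/Y]$. Averaging (6) gives, for every probability vector $\mu$,
$$\sum_\omega\mu_\omega\big|F_\omega(\mu)-\varphi(N\mu_\omega)\big|\le\epsilon':=\frac1{100}+\delta+\frac1{N-1}.\tag{7}$$

*Step 4: from average error to uniform error.* Let $E_d$ be the uniform distance on $[1,N/2]$ from $\varphi$ to the polynomials of degree at most $d$. By duality, some finitely supported signed measure of total variation one annihilates these polynomials and integrates $\varphi$ to $E_d$. Its absolute value $\rho$ is a probability measure with
$$\int|p-\varphi|\,d\rho\ge E_d\qquad\text{whenever }\deg p\le d.$$

Let $X_1,\dots,X_{N/4}$ be independent. Each takes a value $x\ge1$ with probability $\rho(x)/x$, and is $0$ otherwise. In particular $\mathbb EX_j=1$.

Choose distinct codes $\omega_0,\dots,\omega_{N/4}$, which is possible because $q^k\ge N$. Put $\mu_{\omega_j}=X_j/N$ for $j\ge1$, and put the remaining mass on $\omega_0$.

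The event $G_j=\{\sum_{l\ne j}X_l\le N/2\}$ is independent of $X_j$ and has probability at least $1/2$. On this event $\mu$ is a probability vector, because $X_j\le N/2$. Moreover,
$$p_j(x)=\mathbb E[F_{\omega_j}(\mu)\mid G_j,\ X_j=x]$$
is a polynomial of degree at most $d$. By (7) and Jensen's inequality,
$$\epsilon'\ge\sum_{j=1}^{N/4}\mathbb E\Big[\mathbf 1_{G_j}\frac{X_j}N\big|F_{\omega_j}(\mu)-\varphi(X_j)\big|\Big]\ge\frac1{2N}\sum_{j=1}^{N/4}\int|p_j-\varphi|\,d\rho\ge\frac{E_d}8 .$$

*Step 5: the degree bound.* We have $0\le\varphi\le1$, $\varphi(1)>0.63$ and $\varphi(8)\le1/8$. Suppose a polynomial $p$ of degree at most $d$ were within $1/5$ of $\varphi$. Then $p(1)-p(8)>1/10$, so $|p'|>1/70$ somewhere in $[1,8]$. But Markov's inequality for polynomials on $[1,N/2]$ gives
$$|p'|\le\frac{2d^2\cdot 6/5}{N/2-1}\le\frac{6d^2}N<\frac1{70}.$$
Hence $E_d>1/5$ and $\epsilon'>1/40$.

For $N>200$ this forces $\delta>1/100$, so $\Gamma>2^{\sqrt N/21}/100$. Substituting either value of $\Gamma$, and the definition of $N$, proves the theorem. ∎

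#### Proof of Theorem 3

*Single shift, lower bound.* Use the preceding proof with $k=1$ and $\gamma=1/2$. The representation enters only through (5) and the rank bound $n$. Both hold for a single shift.

*Single shift, upper bound.* Fix a history with belief $b$. Let $y$ be a continuation of fixed length, and let $D_y$ be the product of its matrices. Put
$$\ell(s)=\|D_ye_s\|_1,\qquad v=\ell/\|\ell\|_1,\qquad Z=\langle v,b\rangle\le1 .$$
Under any policy, $\ell(s)/\langle\ell,b\rangle$ is a likelihood ratio and has expectation at most one. Thus $\mathbb E[1/Z]\le S$. With $\delta=\epsilon/4$, we have $Z\ge\delta/S$ except with probability $\delta$.

For $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge\delta/S$, define
$$w_\lambda(s)=\frac{b(s)v(s)}{2\sqrt\lambda}\Big(1-\mathbf 1[b(s)>\sqrt\lambda]\,\mathbf 1[v(s)>\sqrt\lambda]\Big).$$
Since $b$ and $v$ are probability vectors, $\sum_sw_\lambda(s)\le1$. Write this sum as $\sin^2\theta$ with $0\le\theta\le\pi/2$, and let $r=\lfloor\lambda^{-1/4}\rfloor$.

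As in amplitude amplification [19], consider the experiment that returns $s$ with probability $w_\lambda(s)\sin^2(r\theta)/\sin^2\theta$, and otherwise fails. The ratio of sines is a polynomial of degree $r-1$ in $\sin^2\theta$. So the outcome probabilities have degree at most $r$ in the numbers $b(s)$ and $b(s)\mathbf 1[b(s)>\sqrt\lambda]$, with coefficients depending only on $y$.

If $Z\le\lambda$, the product of indicators vanishes, and a successful outcome has law exactly $b(s)v(s)/Z$. If also $Z>\lambda/2$, then $1/4\le r\theta\le\pi/2$, and success has probability at least $\sin^2(1/4)$.

Run the scales in decreasing order, $\lceil C\log(1/\delta)\rceil$ times each. At the first success $s$, output $D_ye_s/\ell(s)$. If there is no success, output a fixed probability vector.

When $Z\ge\delta/S$, the first success occurs at a scale $\lambda\ge Z$ with probability at least $1-\delta$. Conditional on this, the mean output is the true posterior $D_yb/\langle\ell,b\rangle$. The unconditional mean output therefore has expected $\ell^1$ error at most $4\delta=\epsilon$.

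This mean is a polynomial of degree $O((S/\delta)^{1/4}\log(1/\delta))$ in $O(S\log(S/\delta))$ functions of $b$. Take its monomials as the features.

*Tabular, upper bound.* Keep the $L$ window filters started at the last $L$ times. After each normalized update, round every coordinate up to an integer power of $e^{\epsilon/(8L)}$. Coordinates lie in $[1/K,1]$, so each takes $O(L\epsilon^{-1}\log K)$ values.

Nonnegative matrices preserve entrywise ratio bounds. After $L$ steps the stored vector is therefore, up to a scalar, between $\beta_L$ and $e^{\epsilon/8}\beta_L$. Its normalization is within $\epsilon/2$ of $\beta_L$. Lemma 1 gives accuracy $\epsilon$, with $\log n=O(LS\log(L\epsilon^{-1}\log K))=O(S\Lambda^3)$.

*Tabular, lower bound.* This is the standard index argument. Let $N=\lfloor S/4\rfloor$, and use states $(i,w,f)\in[N]\times\{\pm1\}\times\{0,1\}$, with $i$ initially uniform and risk $w$. An action $y\in\{\pm1\}^N$ sends the state to $(i,y_i,0)$, and one further action sets $f=1$. With probability $1/2$ the state is shown. Otherwise the sensor shows $*$ if $f=0$, and $i$ if $f=1$.

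Play $y$ and then the further action. With probability $1/4$ the observations are $*$ and $i$, and the posterior risk is $y_i$. The memory state after the letter $(y,*)$ determines the sign of the final estimate for every $i$. Accuracy $1/16$ forces these signs to be within Hamming distance $N/4$ of $y$.

A ball of that radius contains at most $e^{-N/8}2^N$ points. Hence $n\ge e^{N/8}$. ∎

### A.2 Technical details

#### Proof of Lemma 1

We adapt the entropy argument of [4]. The vector $\beta_j$ is the exact filter of a modified system, in which the state is resampled uniformly with probability $\kappa$ after each observation.

Suppose $t\ge L$, and number the steps of the window from $1$ to $L$. Let $p_j$ and $p_j'$ be the images of $b_{j-1}$ and $\beta_{j-1}$ under the transition at step $j$. Write $\mathcal D_j=\mathbb E\,{\rm KL}(b_j\|\beta_j)$, so that $\mathcal D_0\le\log S$.

A transition does not increase relative entropy. By the chain rule, an observation lowers it in expectation by ${\rm KL}(\mathbb Op_j\|\mathbb Op_j')$. Applying $J$ to the second argument raises it by at most $-\log(1-\kappa)\le2\kappa$. Pinsker's inequality and undercompleteness now give
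$$\mathcal D_j\le\mathcal D_{j-1}-\frac{\gamma^2}2\,\mathbb E\|p_j-p_j'\|_1^2+2\kappa .$$
Summing, we find an index $j$ with
$$\mathbb E\|p_j-p_j'\|_1\le\sqrt{\frac{2\log(2S)}{\gamma^2L}}\le\frac\epsilon8 .$$

Condition on the history and action preceding the observation at step $j$. Continue the true system from $p_j$ and the modified system from $p_j'$, under the same policy. Let $P$ and $P'$ be the joint laws of the remaining history $y$ and the final state. Coupling gives $\|P-P'\|_1\le\|p_j-p_j'\|_1+2\kappa L$. The triangle inequality gives
$$\mathbb E_P\|P(\cdot\mid y)-P'(\cdot\mid y)\|_1\le2\|P-P'\|_1 .$$
The expected error is thus at most $\epsilon/4+4\kappa L=\epsilon/2$.

If $t<L$, the last letter $\sharp$ resets the window filter to $Jb_0$. The same coupling, with at most $L$ resamplings, bounds the error by $4\kappa L$. ∎

#### Proof of Lemma 2

Each summand $\mathcal H_j$ is involved in at most two projections, so $0\preceq H\preceq2I$. A vector $f$ lies in the kernel exactly when $f_0$ is a multiple of $\psi_0$ and $f_j=V_jf_{j-1}$ for all $j$.

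Write $V_{j,i}=V_j\cdots V_{i+1}$, with $V_{j,j}=I$. Its columns have disjoint supports. For admissible gains and $i<j$, (3) gives
$$\|V_{j,i}\|^2=g_{i+1}\cdots g_j\|M_j\cdots M_{i+1}\|_{1\to1}\le K\nu_j/\nu_i\le4K .$$

Given $f$, write $f_0=\lambda\psi_0+v_0$ with $v_0\perp\psi_0$. For $j\ge1$, write $\Pi_jf=(u_j,v_j)\in\mathcal H_{j-1}\oplus\mathcal H_j$. Then $f_j-v_j=V_j(f_{j-1}-u_j)$, and induction gives
$$f_j-\lambda\psi_j=\sum_{i=0}^jV_{j,i}v_i-\sum_{i=1}^jV_{j,i-1}u_i .$$
The squared norms of all the $u_i$ and $v_i$ add up to $\langle f,Hf\rangle$. By Cauchy–Schwarz and summation over $j$,
$$\|f-\lambda\Psi\|^2\le4K(2t+1)(t+1)\langle f,Hf\rangle\le24KL^2\langle f,Hf\rangle .$$
For $f\perp\Psi$, the left side is at least $\|f\|^2$. ∎

**Lemma 3. (Small trace norm gives low degree)** Let $e$ range over a finite set. Independently for each $e$, draw a uniform pointer $\xi_e\in[4q]$ and an independent uniform four-to-one map $\eta_e:[4q]\to[q]$. Put $\zeta_e=\eta_e(\xi_e)$. For every matrix $A(\xi,\eta)$, the function $\mathbb E[A\mid\zeta]$ is uniformly within $2^{-d-1}\|A\|_{\rm tr}$ of a function of degree at most $d$.

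*Proof.* Given $\zeta_e=v$, the pair $(\xi_e,\eta_e)$ has density
$$q\,\mathbf 1[\eta_e(\xi_e)=v]=1+G_v(\xi_e,\eta_e)$$
with respect to the product measure. The kernel $G_v$ has mean zero in each variable.

As an operator, $G_v$ sends a mean-zero function on $[4q]$ to its average over $\eta_e^{-1}(v)$. This set is a uniform sample of four points without replacement, so the variance falls by a factor of at least four. Thus $\|G_v\|\le1/2$.

Expanding the product of the densities gives
$$\mathbb E[A\mid\zeta]=\sum_I\mathbb E[A\,G_I],\qquad G_I=\prod_{e\in I}G_{\zeta_e}(\xi_e,\eta_e),$$
where on the right $\zeta$ is held fixed and $(\xi,\eta)$ has the product law. The term indexed by $I$ depends only on $(\zeta_e)_{e\in I}$.

On each side, $G_I$ is supported on the subspace of functions that depend only on the coordinates in $I$ and have mean zero in each of them. These subspaces are orthogonal for different $I$. Hence
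$$\Big\|\sum_{|I|>d}G_I\Big\|\le2^{-d-1}.$$
Duality between the trace norm and the operator norm bounds the sum of the terms with $|I|>d$ by $2^{-d-1}\|A\|_{\rm tr}$. ∎
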